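# Adaptive Simulation Experiments for Language Model Policy Optimization with a Near-Optimal Finite-Confidence Overhead

Claude

*Autonomous unpublished manuscript*

**Abstract.** Configurations of a large language model (LLM) are often chosen by pairwise comparison. We study how many comparisons are needed to identify the best of $K$ policies with error probability $\delta$, when preferences follow a $d$-dimensional linear Bradley–Terry model with score differences at most $R$. Hu, Gao, Hu and Zhou (2026) bound the stopping time almost surely as $\delta\to0$. Their bound uses a surrogate for the fundamental data requirement $\mathcal T^\star$ and hides a constant exponential in $R$. We design an experiment that, for every $\delta$ and any fixed $\varepsilon\in(0,1]$, uses at most
$$(1+\varepsilon)\,\mathcal T^\star\log(1/\delta)+\widetilde O\big((d+R)(\mathcal T^\star+d)\big)$$
comparisons in expectation. The second term is independent of $\delta$, linear in $R$, and polylogarithmic in $K$. As $\delta\to0$, the same experiment attains the exact constant $\mathcal T^\star$, in expectation and almost surely. Two lower bounds show that the coefficient $d+R$ of $\mathcal T^\star$ is optimal up to logarithmic factors.

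## 1. Introduction

An organization that deploys an LLM has to choose a system prompt, guardrails and decoding parameters. Each combination is a *policy*. Responses are easier to compare than to grade, so policies are usually evaluated by showing two responses to a judge. Every judgment has a cost, and the organization wants to find the best policy reliably with few of them.

Hu et al. (2026) formulate this task as an adaptive simulation experiment. Any experiment with error probability $\delta$ needs about $\mathcal T^\star\log(1/\delta)$ comparisons, where $\mathcal T^\star$ depends on the instance. For large policy spaces they adopt a linear Bradley–Terry model. Their Theorem 5 states that the stopping time of their procedure, LLM-PO, satisfies
$$\limsup_{\delta\to0}\frac{\tau}{\log(1/\delta)}\lesssim \mathcal U^\star\quad\text{almost surely},\tag{1}$$
where $\mathcal U^\star$ is a local approximation of $\mathcal T^\star$ based on Fisher information.

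Three difficulties separate (1) from a guarantee on the cost of an actual experiment.

1. **Saturation.** If two scores differ by $R$, the Fisher information of their comparison is of order $e^{-R}$. The constant hidden in (1) grows exponentially with the bound on the scores, and $\mathcal U^\star$ itself can be exponentially larger than $\mathcal T^\star$.
2. **Finite confidence.** An experiment is run at one value of $\delta$. A limit as $\delta\to0$ ignores the cost of learning which pairs to compare.
3. **Many policies.** The number of policies is a product over design choices. A cost polynomial in $K$ defeats the purpose of a low-dimensional model.

Our approach uses the freedom to compare any two policies. We select at most $R$ *pivot* policies so that every policy is close in score to one of them. Comparisons between a policy and its pivot are never saturated, and they reduce to a $d$-dimensional regression. Saturation then affects only the gaps between consecutive pivots, which we learn as the sampling rule needs them. The two parts contribute $d$ and $R$ to the cost, and these contributions add.

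Our contributions are the following.

- We develop an experiment, Pivot-PO, with expected cost $(1+\varepsilon)\mathcal T^\star\log(1/\delta)+\widetilde O((d+R)(\mathcal T^\star+d))$ for every instance and every $\delta$ (Theorem 3). The optimal allocation need not be unique, and its information matrix may be singular.
- For this experiment, (1) holds with $\mathcal T^\star$ in place of $\mathcal U^\star$, with constant one, and also in expectation.
- We prove that overheads of order $d\,\mathcal T^\star$ and $R\,\mathcal T^\star$ are both unavoidable (Theorem 1). Our overhead is therefore worst-case optimal up to logarithmic factors in the regime $\mathcal T^\star\ge d$.

### 1.1. Literature Review

**Fixed-Confidence Identification.** The max–min lower bound and the Track-and-Stop method are due to Garivier and Kaufmann (2016). The closest general result to ours is that of Degenne, Koolen and Ménard (2019). They already obtain finite-confidence bounds with the exact leading constant for structured exponential families, and our allocation rule is a variant of their Optimistic Track-and-Stop. With one arm per pair, their bound for that method gives an overhead of order $R^2K^2(\mathcal T^\star)^2+RK^4\mathcal T^\star$, for fixed $\varepsilon$ and up to logarithms. Our improvement lies in the overhead, which becomes linear in $\mathcal T^\star$ and $R$ and polylogarithmic in $K$. Simchowitz, Jamieson and Recht (2017) and Chen et al. (2017) showed in other models that such overheads can dominate at moderate confidence.

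**Logistic Pure Exploration.** Jun et al. (2021) give a finite-sample bound that covers pairwise comparisons. Its leading term is of Fisher type, and its burn-in can be as large as $d^2e^{R}$. They also show that an inverse-curvature cost is unavoidable for general sets of measurements. Our result shows that it is avoidable when all pairs may be compared. Ochoa Rivera and Tewari (2024) and Zeng et al. (2026) give asymptotic guarantees for tracking methods in logistic and generalized linear models.

**Preference-based Optimization.** Goldberger and Rudi (2026) attain the exact constant for top-$k$ identification with one free utility per item, in the limit $\delta\to0$. Saad, Thuot and Verzelen (2026) study finite confidence in the unstructured policy space, which we do not treat. For regret and approximate policy optimization, the effect of saturation is studied by Chen et al. (2025), Zhang et al. (2026) and Ben Yahmed, Abeille and Calauzènes (2026). In particular, Chen et al. (2025) obtain polynomial dependence on the reward scale by updating the policy used as comparator. Binary search among anchor items appears in Falahatgar et al. (2017), and inference of unqueried comparisons from features appears in Kane et al. (2017). Our pivot construction combines these two ideas.

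Section 2 states the model, and Section 3 gives the lower bounds. Section 4 presents the experiment and its guarantees. Section 5 works out an example, and Section 6 concludes. Proofs are in the Electronic Companion.

## 2. Large Language Model Policy Optimization

Policy $i\in[K]$ has a known feature vector $x_i\in\mathbb R^d$. For a pair $a=(i,j)$, write $z_a=z_{ij}=x_i-x_j$. When this pair is compared, $i$ wins with probability $\sigma(\theta^\top z_a)$, independently of the past. Here $\sigma(u)=1/(1+e^{-u})$ and $\theta$ is unknown.

**Assumption 1.** The parameter lies in a known compact set $\Theta$. A number $R\ge2$ is known such that $|\lambda^\top z_{ij}|\le R$ for all $\lambda\in\Theta$ and all $i,j$.

Hu et al. (2026) assume $\|\lambda\|_2\le B$ and $\|z_{ij}\|_2\le L$, so $R=\max\{2,BL\}$ is admissible in their setting.

Let $\Theta_0$ be the set of $\lambda\in\Theta$ for which $\lambda^\top x_i$ has a unique maximizer $i^\star(\lambda)$. We assume $\theta\in\Theta_0$. Put
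$$\mathrm{Alt}_i=\{\lambda\in\Theta_0:i^\star(\lambda)\ne i\},\qquad \mathrm{Alt}(\theta)=\mathrm{Alt}_{i^\star(\theta)}.$$
We assume these sets are nonempty, since otherwise no data are needed.

An experiment consists of a possibly randomized sampling rule, a stopping time $\tau$, and a decision $\hat\imath$. It is *$\delta$-PAC* if $\mathbb P_\lambda(\tau<\infty,\ \hat\imath\ne i^\star(\lambda))\le\delta$ for every $\lambda\in\Theta_0$. We allow *idle* rounds, in which a policy is compared with itself. They carry no information but count toward $\tau$.

We use a standard normalization. Restricting to the span of the $z_{ij}$ can only lower $d$, and it gives $d<K$. Take as a basis $d$ of the vectors $z_{ij}$ with largest absolute determinant, and write parameters in the dual basis. By Cramer's rule and Assumption 1,
$$\|z_{ij}\|_\infty\le1,\qquad \|\lambda\|_\infty\le R\quad(\lambda\in\Theta).\tag{2}$$
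Throughout, $C$ is a universal constant that may change from line to line.

## 3. Fundamental Data Requirements

Let $\mathrm{kl}$ be the Bernoulli relative entropy, and let $D(u,v)=\mathrm{kl}(\sigma(u),\sigma(v))$. Let $\Omega$ be the set of distributions on pairs. Define
$$\Gamma=\frac1{\mathcal T^\star(\theta)}=\max_{\omega\in\Omega}\ \inf_{\lambda\in\mathrm{Alt}(\theta)}\ \sum_a\omega_a\,D(\theta^\top z_a,\lambda^\top z_a).\tag{3}$$
Every alternative reverses a pair that contains $i^\star(\theta)$, so $\Gamma>0$. Letting the alternatives range over all of $\mathbb R^d$ can only increase $\mathcal T^\star$, so our upper bounds also hold under that convention.

For $\delta<1/2$, the change-of-measure bound (Garivier and Kaufmann 2016; Hu et al. 2026, Theorem 1) states that every $\delta$-PAC experiment satisfies
$$\mathbb E_\theta[\tau]\ge\mathcal T^\star(\theta)\,\mathrm{kl}(\delta,1-\delta).\tag{4}$$
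At moderate confidence, the true requirement can be much larger.

**Theorem 1.** *Let $T\ge12000$ and $\delta\le1/8$. In both models below, $\Theta$ is a Euclidean ball centered at the origin and $\theta$ is an interior point.*

*(a) For every $d\ge3$ there is a model with $K=d+1$ and $R=2$ in which every $\delta$-PAC experiment has $\mathbb E_\theta[\tau]\ge dT/72000$ for some $\theta\in\Theta_0$ with $\mathcal T^\star(\theta)\le T$.*

*(b) For every $R\ge32\log T$ there are a model with $d=2$ and $K=4$, and a parameter $\theta\in\Theta_0$ with $\mathcal T^\star(\theta)\le T$, such that every $\delta$-PAC experiment has $\mathbb E_\theta[\tau]\ge RT/9216$.*

Part (a) is a search cost: one of about $d$ pairs is informative, and the experimenter does not know which. Part (b) is a waiting cost. The evidence comes from a rare outcome worth order $R$ units of log-likelihood, and the experiment must run long enough to see it.

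**Remark 1.** Suppose a guarantee has the form $O(\mathcal T^\star\log(1/\delta))+\widetilde O\big(F(d,R)\,\mathcal T^\star+\mathrm{poly}(d,R)\big)$, with $F$ nondecreasing. Take $\delta=1/8$, and let $T$ be a large power of $d$ in (a) and of $R$ in (b). It follows that $F(d,R)$ is at least of order $d+R$, up to logarithmic factors.

## 4. Adaptive Simulation Experiment

The experiment takes a tolerance $\varepsilon\in(0,1]$ and runs in epochs $\nu=1,2,\dots$. Epoch $\nu$ has length $n$, exploration rate $\gamma$ and confidence parameter $\Lambda$, where
$$n=2^\nu,\qquad\gamma=c_0\,\varepsilon\,\nu^{-1/3},\qquad\Lambda=4\log(nKR).\tag{5}$$
Here $c_0\le1/4$ is a universal constant fixed in Section EC.6. An epoch has three stages and ends after exactly $n$ rounds, whichever stage it has reached. The sampling rule uses only the current epoch's data. The stopping rule uses all data.

### 4.1. Parameter Estimation

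**Stage 1: pivots.** Let $q_0=\lceil9d\log(dR)\rceil$. To *measure* a pair $(i,j)$, compare it $\lceil q_0\Lambda/\sigma'(5)^2\rceil$ times, clip the winning frequency of $i$ to $[\sigma(-5),\sigma(5)]$, and return the logit $y$ of the result.

We maintain an ordered list of pivots, which starts with policy 1 alone. We also maintain a regression estimate $\tilde\theta=V^{-1}f$, starting from $V=(dR^2)^{-1}I_d$ and $f=0$. A pivot $c$ *covers* policy $i$ if
$$\|z_{ic}\|_{V^{-1}}\le1\quad\text{and}\quad|\tilde\theta^\top z_{ic}|\le6 .$$
While some policy $i$ is uncovered, run a binary search for $i$ in the list, measuring $(i,c)$ at each pivot $c$ visited.

- If $y>3$, continue above $c$. If $y<-3$, continue below $c$.
- If $|y|\le3$, add $z_{ic}z_{ic}^\top$ to $V$, add $y\,z_{ic}$ to $f$, and abandon the search.
- If the search ends without being abandoned, insert $i$ as a pivot at the position found.

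When all policies are covered, let $c_1,\dots,c_m$ be the pivots from bottom to top. Assign each policy $i$ to a pivot $c_{k(i)}$ that covers it, with each pivot assigned to itself. The pair $(c_{k+1},c_k)$ is called *link $k$*. Define the offsets $o_i$ and the gaps $G_k$ by
$$w_i=x_i-x_{c_{k(i)}},\qquad o_i=\theta^\top w_i,\qquad G_k=\theta^\top(x_{c_{k+1}}-x_{c_k}).$$

**Lemma 1.** *With probability at least $1-2ne^{-\Lambda}$, Stage 1 occupies at most $Cd(d+R)\Lambda^4$ rounds and, if it is completed,*
$$|o_i|\le8\ \text{ for all }i,\qquad G_k\ge2\ \text{ for all }k,\qquad m\le R.\tag{6}$$

**Stage 2: offsets.** By the theorem of Kiefer and Wolfowitz (1960), there is a distribution $\pi$ on $[K]$ such that, with $A=\sum_i\pi_iw_iw_i^\top$, every $w_i$ lies in the range of $A$ and satisfies $w_i^\top A^+w_i\le d$. Here $A^+$ is the pseudoinverse.

Let $b=\lceil\Lambda/\sigma(-8)\rceil$ and $N=\lceil\gamma n/b\rceil$. For $r=1,\dots,N$, draw $\iota_r\sim\pi$ and compare $\iota_r$ with its pivot $b$ times. Record
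$$y_r=\sum_{l=1}^b\frac1l\Big(\mathbb 1\{\iota_r\text{ wins the first }l\text{ comparisons}\}-\mathbb 1\{\iota_r\text{ loses the first }l\text{ comparisons}\}\Big).$$
This nearly unbiased estimate of the logit adapts the inverse binomial estimator of DeGroot (1959). Set
$$\hat o_i=\frac1N\sum_{r=1}^Nw_i^\top A^+w_{\iota_r}\,y_r,\qquad \eta=4(1+\log b)\sqrt{d\Lambda/N}.$$

**Lemma 2.** *Suppose (6) holds and $n$ is at least a sufficiently large universal multiple of $d\Lambda^3/\gamma^3$. Then $\eta^2\le Cd\Lambda^3/(\gamma n)$ and $4\eta\le\gamma$. If Stage 2 is run to completion, then $\max_i|\hat o_i-o_i|\le\eta$ with probability at least $1-2Ke^{-\Lambda}$.*

### 4.2. Experiment Design

**Stage 3: sampling rule.** Orient each pair $a=(i,j)$ so that $k(i)\ge k(j)$. It crosses the links $I_a=\{k(j),\dots,k(i)-1\}$, and
$$u_a:=\theta^\top z_a=o_i-o_j+\sum_{k\in I_a}G_k.\tag{7}$$
Let $N_k(t)$ be the number of Stage 3 comparisons of link $k$ before round $t$, and let $\hat p_k(t)$ be the fraction won by $c_{k+1}$. Define
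$$\mathcal G_k(t)=\{g\in[2,R]:\ N_k(t)\,\mathrm{kl}(\hat p_k(t),\sigma(g))\le\Lambda\}.$$
If $N_k(t)=0$ or this set is empty, use $[2,R]$ instead. Adding intervals as in (7) gives a confidence interval for $u_a$ and an optimistic divergence:
$$J_a(t)=[\hat o_i-\hat o_j-2\eta,\ \hat o_i-\hat o_j+2\eta]+\sum_{k\in I_a}\mathcal G_k(t),\qquad U_{a,t}(\lambda)=\max_{u\in J_a(t)}D(u,\lambda^\top z_a).$$
In round $t$, compute
$$(i_t,\omega_t)\in\operatorname*{argmax}_{i\in[K],\ \omega\in\Omega}\ \inf_{\lambda\in\mathrm{Alt}_i}\ \sum_a\omega_aU_{a,t}(\lambda).\tag{8}$$
For each $i$ the objective is concave and upper semicontinuous in $\omega$, so a maximizer exists.

We also use a *base design* $\omega^0$. With probability $1/2$, it compares a policy drawn from $\pi$ with its pivot. Otherwise it compares a uniformly random link, or idles if $m=1$. The pair for round $t$ is chosen as follows:
$$\begin{cases}\text{with probability }1-2\gamma: & \text{draw a pair from }\omega_t;\\ \text{with probability }\gamma: & \text{draw a pair from }\omega^0;\\ \text{with probability }\gamma: & \text{draw }a\sim\omega_t\text{ and use a uniform link of }I_a\ (\text{idle if }I_a=\emptyset).\end{cases}\tag{9}$$
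The last branch samples a gap in proportion to how much the allocation relies on it.

**Stopping and decision rules.** Let $\mathcal L_t(\lambda)$ be the log-likelihood of the first $t$ outcomes, over all epochs. Define
$$Z_i(t)=\sup_{\lambda\in\Theta}\mathcal L_t(\lambda)-\sup_{\lambda\in\mathrm{Alt}_i}\mathcal L_t(\lambda),\qquad\beta(\delta,t)=\log\frac1\delta+d\log(2dRt)+1,$$
$$\tau=\inf\{t\ge1:\ \max_iZ_i(t)>\beta(\delta,t)\},\qquad\hat\imath\in\operatorname*{argmax}_iZ_i(\tau).\tag{10}$$

**Pivot Policy Optimization (Pivot-PO)**

- **Step 1. Initialization:** Choose $\delta$ and $\varepsilon$, and set $\nu=1$.
- **Step 2. Pivot construction:** Set $n,\gamma,\Lambda$ by (5), and run Stage 1.
- **Step 3. Offset estimation:** Run Stage 2.
- **Step 4. Adaptive pair selection:** In each remaining round of the epoch, solve (8) and sample by (9).
- **Step 5. Stopping:** Check (10) after every round of Steps 2–4. When the epoch has used $n$ rounds, increase $\nu$ by one and go to Step 2.

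### 4.3. Optimality Analysis

Correctness follows from the method of mixtures (Robbins 1970). Lee, Yun and Jun (2024) use a closely related likelihood-ratio threshold for generalized linear models.

**Lemma 3.** *For every $\delta\in(0,1)$ and every sampling rule, the rules (10) are $\delta$-PAC.*

The sampling rule does not depend on $\delta$, so we analyze it as if it ran forever. Let $X_t(\lambda)$ be the log-likelihood ratio of $\theta$ against $\lambda$ for the outcome of round $t$. The central estimate says that each epoch gathers evidence at nearly the optimal rate $\Gamma$ against all alternatives at once.

**Theorem 2.** *There are universal constants $\gamma_0\in(0,1/4]$ and $C$ with the following property. Consider an epoch of length $n$ with any exploration rate $\gamma\in(0,\gamma_0]$, and number its rounds $1,\dots,n$. With probability at least $1-Cn^{-3}$, for all $s\le n$ and all $\lambda\in\mathrm{Alt}(\theta)$,*
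$$\sum_{t\le s}X_t(\lambda)\ \ge\ \Gamma\Big(s-C\gamma n-\frac{Cd(d+R)\Lambda^4}{\gamma^3}\Big)-\frac{C(d+R)\Lambda^3}{\gamma^2}.$$

A direct concentration argument would multiply the dimension $d$ by the range $R$ of the increments. The proof avoids this product in two ways. An alternative that distorts the offsets or reverses the links is exposed by the base design, and this extra evidence pays for its larger fluctuations. The remaining large increments come from stretched links. We control those link by link, and their total length is about $R$.

Summing over epochs gives the main result.

**Theorem 3.** *Under Assumption 1, for every $\varepsilon\in(0,1]$ and $\delta\in(0,1)$, Pivot-PO is $\delta$-PAC. For every $\theta\in\Theta_0$, with $\mathcal T^\star=\mathcal T^\star(\theta)$,*
$$\mathbb E_\theta[\tau]\ \le\ (1+\varepsilon)\,\mathcal T^\star\log\frac1\delta\ +\ C\,(d+R)\Big(\frac{\mathcal T^\star}{\varepsilon^2}+\frac d{\varepsilon^3}\Big)\log^6\Big(\frac{KR(1+\mathcal T^\star)}{\varepsilon}\Big),\tag{11}$$
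*where $C$ is universal. Moreover, for every fixed $\varepsilon$,*
$$\lim_{\delta\to0}\frac{\mathbb E_\theta[\tau]}{\log(1/\delta)}=\mathcal T^\star,\qquad\mathbb P_\theta\Big(\limsup_{\delta\to0}\frac{\tau}{\log(1/\delta)}\le\mathcal T^\star\Big)=1.\tag{12}$$

By (4), the expected cost in (12) is optimal at every instance. By Theorem 1 and Remark 1, the factor $d+R$ multiplying $\mathcal T^\star$ in (11) is optimal up to logarithms.

## 5. An Illustrative Example

We compare the two guarantees analytically and report no simulations. The surrogate in (1) is defined by
$$\frac1{\mathcal U^\star}=\sup_{\omega\in\Omega}\min_{i\ne i^\star}\frac{(\theta^\top z_{ii^\star})^2}{2\|z_{ii^\star}\|^2_{H(\omega)^{-1}}},\qquad H(\omega)=\sum_a\omega_a\sigma'(\theta^\top z_a)z_az_a^\top .$$
Consider three policies with features $0,-e_1,-e_2\in\mathbb R^2$. Let $\theta=(1,g)$ with $g\ge1$, and let $\Theta$ be the ball of radius $g+2$ around the origin. The first policy is best, the second is competitive, and the third is poor.

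**Proposition 1.** *In this example, $\mathcal T^\star\le31$ and $\mathcal U^\star\ge2e^{g-1}/g^2$.*

One poor policy thus makes the surrogate exponentially large. For $g=30$ it exceeds $8\times10^9$. In addition, the stopping threshold of LLM-PO is at least $8(1+2BL)^2e^{BL}\log(1/\delta)$, which is the source of the constant hidden in (1). In contrast, Theorem 3 with $\varepsilon=1$ and $R=2g+4$ gives
$$\mathbb E_\theta[\tau]\le62\log(1/\delta)+Cg\log^6(2g).$$

## 6. Conclusion

Under a linear Bradley–Terry model, the fundamental data requirement can be met at every confidence level, up to a factor $1+\varepsilon$ and an overhead $\widetilde O((d+R)(\mathcal T^\star+d))$. Saturated preferences therefore cost a factor linear in the score range, and this factor is necessary.

We have not optimized the universal constants, which are large, or the powers of $\varepsilon$ and of the logarithm. We do not know whether the additive term $d(d+R)$ is needed when $\mathcal T^\star<d$. Our bounds count comparisons only. Solving (8) quickly over a large product space of policies is a separate question.

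---

# Electronic Companion: Proofs of Statements

We begin with two auxiliary lemmas. Write $h(x)=\min\{x^2,|x|\}$, and let $x^+$ and $x^-$ be the positive and negative parts of $x$. Let $\mathsf H(u,u')$ be the Hellinger distance, that is, the Euclidean distance between $(\sqrt{\sigma(-u)},\sqrt{\sigma(u)})$ and the same vector at $u'$. This vector equals $(\sin\varphi,\cos\varphi)$ with $\varphi=\arctan e^{-u/2}$. Comparing chords with arcs gives
$$\mathsf H(u,u')\le|e^{-u/2}-e^{-u'/2}|,\qquad |e^{-u/2}-e^{-u'/2}|\le2\mathsf H(u,u')\ \text{ if }u,u'\ge2.\tag{EC.1}$$

**Lemma EC.1.** *For all real $u,u',v$ and all $\gamma\in(0,1]$:*

1. $\sigma'(u)\,h(u-v)/3\le D(u,v)\le(u-v)^2/8$.
2. *If $|u'-u|\le\gamma$, then* $D(u',v)\le(1+9\gamma)D(u,v)+(u'-u)^2/\gamma$.
3. $D(u',v)\le(1+3\gamma)D(u,v)+C\gamma^{-1}(1+|u|+|v|)\,(e^{-u'/2}-e^{-u/2})^2$.

*Proof.* Put $x=|u-v|$. We have $D(u,v)=\int_u^v(v-s)\sigma'(s)\,ds$ and $\sigma'(u)e^{-|s-u|}\le\sigma'(s)\le1/4$. Part 1 follows because $x-1+e^{-x}\ge h(x)/3$.

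The other parts use the identity
$$D(u',v)-D(u,v)=D(u',u)+(\sigma(u')-\sigma(u))(u-v).\tag{EC.2}$$
For part 2, let $\xi=|u'-u|\le\gamma$. Then $|\sigma(u')-\sigma(u)|\le e\,\xi\,\sigma'(u)$ and $\xi x\le\gamma h(x)+\xi^2/\gamma$. By part 1, (EC.2) is at most $\xi^2/8+3e\gamma D(u,v)+e\xi^2/(4\gamma)$, which proves the claim.

For part 3, write $\mathsf H=\mathsf H(u,u')$ and $p=\sigma(-|u|)\le2\sigma'(u)$. Then $|\sigma(u')-\sigma(u)|\le2\sqrt p\,\mathsf H+\mathsf H^2$. The AM–GM inequality gives
$$2\sqrt{2\sigma'(u)}\,\mathsf H\,x\le\gamma\sigma'(u)h(x)+2\mathsf H^2\max\{1,x\}/\gamma .$$
Next, $r\log r-r+1\le C(1+\log^+r)(\sqrt r-1)^2$ for $r>0$, because the ratio of the two sides has finite limits at $0$, $1$ and $\infty$. Apply this to the two likelihood ratios of $u'$ against $u$, which are at most $2e^{|u|}$. We obtain $D(u',u)\le C(1+|u|)\mathsf H^2$. Substitute these bounds into (EC.2), and use part 1 and (EC.1). ∎

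**Lemma EC.2.** *Let $\gamma\in(0,1]$ and $y,c>0$. Each of the following holds with probability at least $1-e^{-y}$, simultaneously for all $s$.*

1. *If $\xi_t\in[0,c]$ is adapted, then* $\sum_{t\le s}\xi_t\ge(1-\gamma)\sum_{t\le s}\mathbb E_{t-1}\xi_t-cy/\gamma$.
2. *If $\xi_t\in[-c,c]$ are martingale differences, then* $\sum_{t\le s}\xi_t\ge-(\gamma/c)\sum_{t\le s}\mathbb E_{t-1}\xi_t^2-cy/\gamma$.
3. *For fixed $\lambda$,* $\sum_{t\le s}X_t(\lambda)\ge-y$.

*Proof.* In the three cases we have, respectively,
$$\mathbb E_{t-1}e^{-\gamma\xi_t/c}\le e^{-\gamma(1-\gamma)\mathbb E_{t-1}\xi_t/c},\qquad\mathbb E_{t-1}e^{-\gamma\xi_t/c}\le e^{\gamma^2\mathbb E_{t-1}\xi_t^2/c^2},\qquad\mathbb E_{t-1}e^{-X_t(\lambda)}=1.$$
The first two follow from $e^x\le1+x+x^2$ for $|x|\le1$. Apply Ville's inequality to the resulting nonnegative supermartingales. ∎

## EC.1. Proof of Theorem 1

Policies are numbered from 0 in this proof. Extend the experiment by idle rounds after it stops, and let $\mathbb P^n_\theta$ be the law of its first $n$ rounds. Suppose $\lambda\in\mathrm{Alt}(\theta)$ and $\mathrm{TV}(\mathbb P^n_\theta,\mathbb P^n_\lambda)\le1/4$. Then
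$$\mathbb P_\theta(\tau\le n)\le\delta+\mathbb P_\lambda(\tau\le n,\ \hat\imath=i^\star(\theta))+\tfrac14\le\tfrac12,\qquad\text{so}\qquad\mathbb E_\theta[\tau]\ge\frac{n+1}2.\tag{EC.3}$$

**Part (a).** Let $\Theta$ be the unit ball, $\Delta=\sqrt{3000/T}\le1/2$, and $\zeta=\Delta/(2\sqrt d)$. Take
$$x_0=0,\qquad x_1=-e_1,\qquad x_2=-\zeta(e_1-e_2),\qquad x_k=-e_1-\Delta e_k\quad(3\le k\le d).$$
All differences have norm at most 2. Policy 0 is uniquely best under $\theta^k=0.7(e_1+e_k)$, for $k\ge3$. Policy 2 is uniquely best under $\lambda^0=0.7e_1+0.71e_2$. All these parameters are interior to $\Theta$.

Let $\lambda\in\mathrm{Alt}_0$, so that some policy has positive score. If $\lambda_1>0.6$, only policy 2 can have positive score. In that case $\lambda_2>\lambda_1$, and hence $|\lambda_k|\le\sqrt{0.28}<0.6$. Thus every alternative differs from $\theta^k$ by at least $0.1$ in coordinate 1 or in coordinate $k$. Put mass $1/2$ on each of the pairs $(0,1)$ and $(1,k)$. Lemma EC.1(1) gives
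$$1/\mathcal T^\star(\theta^k)\ge\sigma'(0.7)(0.1\Delta)^2/6\ge\Delta^2/3000=1/T.$$

For any pair $a$, at most two of the coordinates $3,\dots,d$ of $z_a$ are nonzero, and they have size $\Delta$. Its second coordinate has size at most $\zeta$. Therefore $\sum_{k\ge3}((\theta^k-\lambda^0)^\top z_a)^2\le4\Delta^2$. The chain rule and Lemma EC.1(1) give
$$\sum_{k\ge3}\mathrm{KL}(\mathbb P^n_{\lambda^0},\mathbb P^n_{\theta^k})\le n\Delta^2/2.$$
For $n=\lfloor(d-2)/(4\Delta^2)\rfloor$, some $k$ has divergence at most $1/8$. By Pinsker's inequality and (EC.3), $\mathbb E_{\theta^k}[\tau]\ge(d-2)/(8\Delta^2)\ge dT/72000$.

**Part (b).** Put $M=R/4$ and $g=\log(RT/384)$. The hypotheses give $M\ge4$ and $1\le g\le M/4$. Let $\Theta$ be the ball of radius $R/2$. For a small $\zeta>0$, take
$$x_0=0,\qquad x_1=-e_1,\qquad x_2=-e_2,\qquad x_3=-\zeta(Me_1-e_2).$$
All differences have norm at most 2, so Assumption 1 holds. Policy 0 is uniquely best under $\theta=(1,g)$, and policy 3 is uniquely best under $\lambda^0=(1,M+1)$. Both are interior to $\Theta$.

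Every $\lambda\in\mathrm{Alt}_0$ falls into one of three cases. We bound each by Lemma EC.1(1).

- If $\lambda_1\le1/2$, then $D(1,\lambda_1)\ge\sigma'(1)/12$.
- If $\lambda_2<0$, then $D(g,\lambda_2)\ge D(1,0)\ge\sigma'(1)/3$.
- If $\lambda_2>M/2$, then $D(g,\lambda_2)\ge\sigma'(g)M/12\ge e^{-g}M/48$.

Equal mass on $(0,1)$ and $(0,2)$ therefore gives $\mathcal T^\star(\theta)\le\max\{123,\ 96e^g/M\}=T$.

At $\zeta=0$, a pair without policy 2 has the same law under $\theta$ and $\lambda^0$. In a comparison of policy 2 with another policy, policy 2 wins with probability at most $e^{1-g}$ under both parameters. So for small $\zeta$, every comparison has total variation distance at most $3e^{-g}$. Coupling round by round gives $\mathrm{TV}(\mathbb P^n_\theta,\mathbb P^n_{\lambda^0})\le1/4$ for $n=\lfloor e^g/12\rfloor$. By (EC.3), $\mathbb E_\theta[\tau]\ge e^g/24=RT/9216$. ∎

## EC.2. Proof of Lemma 1

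The logit is $1/\sigma'(5)$-Lipschitz on $[\sigma(-5),\sigma(5)]$. By Hoeffding's inequality, a measurement is within $q_0^{-1/2}$ of the true logit clipped to $[-5,5]$, except with conditional probability at most $2e^{-2\Lambda}$. An epoch contains at most $n$ measurements. Assume they are all this accurate.

If $|y|\le3$, the true logit has size at most 4 and lies within $q_0^{-1/2}$ of $y$. If $|y|>3$, the true logit has the sign of $y$ and size at least 2.

Suppose $q\le q_0$ regression updates have been made, with vectors $z_l$ and errors $\xi_l$. Then $V(\tilde\theta-\theta)=-(dR^2)^{-1}\theta+\sum_l\xi_lz_l$. Since $V\succeq(dR^2)^{-1}I_d$ and $V\succeq\sum_lz_lz_l^\top$, (2) gives
$$\|\tilde\theta-\theta\|_V\le\frac{\|\theta\|_2}{\sqrt d\,R}+\Big(\sum_l\xi_l^2\Big)^{1/2}\le2.\tag{EC.4}$$
Suppose the next update uses $(i,c)$, so that $|\theta^\top z_{ic}|\le4$. If $\|z_{ic}\|_{V^{-1}}\le1$, then (EC.4) gives $|\tilde\theta^\top z_{ic}|\le6$, and $i$ would have been covered. Hence $\|z_{ic}\|_{V^{-1}}>1$, and the update at least doubles $\det V$.

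We now use the determinant–trace argument of Abbasi-Yadkori, Pál and Szepesvári (2011). Since $\|z_l\|_2^2\le d$, making $q_0$ updates would imply $2^{q_0}\le(1+q_0dR^2)^d$. With $r=q_0/d$, this reads $2^r\le1+r(dR)^2$. That is false, because $r\ge6\log_2(dR)$ and $dR\ge2$. So there are fewer than $q_0$ updates, and (EC.4) holds throughout. In particular, a covered policy has $|o_i|\le6+2$.

A new pivot has been measured against its neighbors in the list. Thus consecutive pivots always differ in score by at least 2, in the correct order, and $m\le1+R/2\le R$.

Each completed search produces an update or a pivot. So there are at most $q_0+R$ searches, each with at most $1+\log_2R$ measurements. A measurement takes at most $Cq_0\Lambda$ rounds, and $q_0\le Cd\Lambda$. The total is at most $Cd(d+R)\Lambda^4$. ∎

## EC.3. Proof of Lemma 2

We have $b\le C\Lambda$, $(1+\log b)^2\le C\Lambda$, and $N\ge\gamma n/b$. This gives the bound on $\eta^2$. The hypothesis on $n$ then gives $4\eta\le\gamma$ and $N\ge d\Lambda$.

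Given $\iota_r=j$, put $p=\sigma(o_j)$. The conditional mean of $y_r$ is $\sum_{l\le b}(p^l-(1-p)^l)/l$. The full series equals $\log(p/(1-p))=o_j$. Its tail has size at most $\sigma(8)^b/(b\,\sigma(-8))\le e^{-\Lambda}$.

By the choice of $\pi$,
$$|w_i^\top A^+w_j|\le d,\qquad\sum_j\pi_j(w_i^\top A^+w_j)^2\le d,\qquad\sum_j\pi_j(w_i^\top A^+w_j)\,o_j=o_i.$$
Hence the bias of $\hat o_i$ is at most $de^{-\Lambda}\le\sqrt{d\Lambda/N}$. Since $|y_r|\le1+\log b$, Bernstein's inequality gives
$$|\hat o_i-\mathbb E\hat o_i|\le(1+\log b)\Big(\sqrt{\frac{2d\Lambda}N}+\frac{4d\Lambda}{3N}\Big)\le3(1+\log b)\sqrt{\frac{d\Lambda}N}$$
with probability at least $1-2e^{-\Lambda}$. A union bound over $i$ completes the proof. ∎

## EC.4. Proof of Lemma 3

Let $S_t$ be the average of $\exp(\mathcal L_t(\lambda)-\mathcal L_t(\theta))$ over $\lambda$ uniform in $[-2R,2R]^d$. Under $\mathbb P_\theta$, this is a nonnegative martingale with $S_0=1$.

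The log-likelihood of one comparison is 1-Lipschitz in its logit. Fix $\lambda'\in\Theta$. By (2), $\mathcal L_t\ge\mathcal L_t(\lambda')-1$ on the cube of half-side $1/(dt)$ around $\lambda'$. This cube has probability $(2dRt)^{-d}$ under the uniform law. Therefore
$$\log S_t\ge\sup_\Theta\mathcal L_t-\mathcal L_t(\theta)-1-d\log(2dRt).$$
A wrong decision means $\theta\in\mathrm{Alt}_{\hat\imath}$. Then $\sup_\Theta\mathcal L_\tau-\mathcal L_\tau(\theta)\ge Z_{\hat\imath}(\tau)>\beta(\delta,\tau)$, so $S_\tau>1/\delta$. By Ville's inequality, this has probability at most $\delta$. ∎

## EC.5. Proof of Theorem 2

**Step 0: reductions.** Divide $[-R,R]^d$ into $\lceil2dRn\rceil^d$ equal cubes. Choose one point of $\mathrm{Alt}(\theta)$ from each cube that meets it, and call the resulting set $\mathcal N_n$. Then $\log|\mathcal N_n|\le d\Lambda$. By (2), replacing $\lambda$ by the chosen point of its cube changes a sum of at most $n$ terms $X_t(\lambda)$ by at most 1. It therefore suffices to treat $\lambda\in\mathcal N_n$.

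When we apply Lemma EC.2 "over the net", we take $y=2d\Lambda$ and a union bound over $\mathcal N_n$. This costs probability at most $e^{-\Lambda}$. The failure probabilities in this proof add up to at most $CnKRe^{-\Lambda}\le Cn^{-3}$.

Let $n_0=C_*d(d+R)\Lambda^4/\gamma^3$, where $C_*$ is a large universal constant. The constants in Steps 1–3 do not depend on $C_*$. By Lemma EC.2(3) over the net, every initial segment of the epoch has log-likelihood ratio at least $-2d\Lambda$. This proves the claim for $s\le2n_0+\gamma n$.

For larger $s$ we have $n\ge n_0$, and we work on the events of Lemmas 1 and 2. Stages 1 and 2 finish within $n_0+\gamma n$ rounds and contribute at least $-2d\Lambda$. The number $s'$ of Stage 3 rounds up to time $s$ satisfies $s'\ge s-n_0-\gamma n\ge n_0$.

From now on we condition on Stages 1 and 2, and sums over $t$ run over these $s'$ rounds. It remains to prove
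$$\sum_tX_t(\lambda)\ge(1-C\gamma)\Gamma s'-C(d+R)\Lambda^3/\gamma^2.\tag{EC.5}$$

**Step 1: what the base design controls.** For $\lambda\in\mathcal N_n$, put
$$v_a=\lambda^\top z_a,\qquad D_a=D(u_a,v_a),\qquad g_k=\lambda^\top(x_{c_{k+1}}-x_{c_k}),$$
$$W=\sum_a\omega^0_aD_a,\qquad M_1=\max_i|(\lambda-\theta)^\top w_i|,\qquad M_2=\sum_kg_k^- .$$
We claim that
$$M_1\le1+CdW,\qquad M_2\le CRW,\qquad\sum_k|g_k|\le R+2M_2,\qquad\max_aD_a\le C\big(1+(d+R)W\big).\tag{EC.6}$$

Write $\xi_i=(\lambda-\theta)^\top w_i$. By Cauchy–Schwarz and the choice of $\pi$,
$$M_1^2\le d\sum_i\pi_i\xi_i^2\le d\max\{1,M_1\}\sum_i\pi_ih(\xi_i).$$
Since $|o_i|\le8$, Lemma EC.1(1) bounds the last sum by $CW$. This gives the first bound.

The link part of $\omega^0$ gives $\sum_kD(G_k,g_k)\le2RW$. The function $D(u,v)$ increases in $u$ for $u\ge v$. So if $g_k\le0$, then $D(G_k,g_k)\ge D(2,g_k)\ge\sigma'(2)g_k^-/3$. This gives the second bound. The third follows from $\sum_kg_k=\lambda^\top(x_{c_m}-x_{c_1})\le R$.

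For the fourth, bound relative entropy by cross-entropy:
$$D_a\le\log2+v_a^-+\sigma(-u_a)v_a^+.$$
Since $|v_a-\sum_{k\in I_a}g_k|\le16+2M_1$ and $g_k^+\le G_k+1+h(g_k-G_k)$, we get
$$D_a\le C(1+M_1+M_2)+\sigma(-u_a)\sum_{k\in I_a}\big(G_k+1+h(g_k-G_k)\big).$$
By (6) and (7), $\sigma(-u_a)\le e^{16}\exp(-\sum_{k\in I_a}G_k)$. Hence $\sigma(-u_a)\sum_{k\in I_a}(G_k+1)\le C$, and $\sigma(-u_a)\le C\sigma'(G_k)$ for each $k\in I_a$. By Lemma EC.1(1), the terms containing $h$ add up to at most $C\sum_kD(G_k,g_k)\le CRW$. This proves (EC.6).

**Step 2: expected evidence.** Let $\rho_t$ be the conditional law of the pair $a_t$ compared in round $t$, and let $\rho_t(k)$ be the mass it gives to link $k$. Put $\ell_a=|I_a|$. By (9) and the inequality $\ell^2e^{-\ell}\le1$,
$$\rho_t\ge(1-2\gamma)\omega_t+\gamma\omega^0,\qquad\rho_t(k)\ge\gamma\sum_{a:\,k\in I_a}\frac{\omega_{t,a}}{\ell_a}\ge\gamma\sum_{a:\,k\in I_a}\omega_{t,a}\,\ell_ae^{-\ell_a}.\tag{EC.7}$$
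The variables $\mathbb 1\{a_t\text{ is link }k\}/(N_k(t)+1)$ sum to at most $1+\log n\le\Lambda$. Apply Lemma EC.2(1) to them, with $1/2$ in place of $\gamma$ and $y=\Lambda$. Except with probability $Re^{-\Lambda}$,
$$\sum_t\frac{\rho_t(k)}{N_k(t)+1}\le6\Lambda\qquad\text{for all }k.\tag{EC.8}$$

Apply Chernoff's bound to each link and each sample size up to $n$. Except with probability $2Rne^{-\Lambda}$, we have $N_k(t)\,\mathrm{kl}(\hat p_k(t),\sigma(G_k))\le\Lambda$ for all $k$ and $t$. Then $G_k\in\mathcal G_k(t)$, and so $u_a\in J_a(t)$. Squared Hellinger distance is at most relative entropy. The triangle inequality and (EC.1) therefore give
$$(e^{-g/2}-e^{-G_k/2})^2\le\frac{32\Lambda}{N_k(t)+1}\qquad\text{for all }g\in\mathcal G_k(t).$$

Any $u'\in J_a(t)$ is within $4\eta\le\gamma$ of a point $u''=o_i-o_j+\sum_{k\in I_a}g'_k$ with $g_k'\in\mathcal G_k(t)$. Every factor $e^{-g_k'/2}$ or $e^{-G_k/2}$ is at most $e^{-1}$. Telescoping the difference of the two products and applying Cauchy–Schwarz yields
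$$(e^{-u''/2}-e^{-u_a/2})^2\le C\Lambda\,\ell_ae^{-2\ell_a}\sum_{k\in I_a}\frac1{N_k(t)+1}.\tag{EC.9}$$

Define
$$\phi_k=1+M_1+\sum_le^{-|l-k|}(G_l+|g_l|).$$
Since $\sum_lG_l\le R$, (EC.6) gives $\sum_k\phi_k\le CR(1+dW)$. If $k,l\in I_a$, then $|l-k|<\ell_a$. It follows that
$$e^{-\ell_a}(1+|u_a|+|v_a|)\le C\phi_k\qquad(k\in I_a).$$
Apply Lemma EC.1(2) to pass from $u'$ to $u''$. Then apply Lemma EC.1(3) and (EC.9) to pass from $u''$ to $u_a$. Doing this once with $v=v_a$ and once with $v=u_a$ gives
$$\max\{U_{a,t}(\lambda),U_{a,t}(\theta)\}\le(1+C\gamma)D_a+\frac{16\eta^2}\gamma+\frac{C\Lambda}\gamma\,\ell_ae^{-\ell_a}\sum_{k\in I_a}\frac{\phi_k}{N_k(t)+1}.\tag{EC.10}$$

Because $u_a\in J_a(t)$ for every $a$, the value of (8) is at least $\Gamma$. If $i_t=i^\star(\theta)$, then $\lambda\in\mathrm{Alt}_{i_t}$. Otherwise $\theta\in\mathrm{Alt}_{i_t}$. In both cases, the $\omega_t$-average of the left side of (EC.10) is at least $\Gamma$. By (EC.7),
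$$\Gamma\le(1+C\gamma)\sum_a\omega_{t,a}D_a+\frac{16\eta^2}\gamma+\frac{C\Lambda}{\gamma^2}\sum_k\frac{\phi_k\,\rho_t(k)}{N_k(t)+1}.$$
Sum over $t$, and use (EC.8), the bound $n\eta^2\le Cd\Lambda^3/\gamma$, and the first part of (EC.7). We obtain
$$\sum_t\sum_a\rho_{t,a}D_a\ \ge\ (1-C\gamma)\Gamma s'+\gamma s'W-\frac{C\Lambda^3}{\gamma^2}(d+R)(1+dW).\tag{EC.11}$$

**Step 3: fluctuations.** Let $Y_t=1$ if the second policy of the oriented pair $a_t$ wins, and $Y_t=0$ otherwise. Put $p_a=\sigma(-u_a)$ and $\Delta_a=v_a-u_a$. Direct calculation gives
$$X_t(\lambda)=D_{a_t}+(Y_t-p_{a_t})\Delta_{a_t}.\tag{EC.12}$$
By Lemma EC.2(1) over the net and (EC.6),
$$\sum_tD_{a_t}\ge(1-\gamma)\sum_t\sum_a\rho_{t,a}D_a-\frac{Cd\Lambda}\gamma\big(1+(d+R)W\big).\tag{EC.13}$$

For the second term in (EC.12), use the filtration in which $a_t$ is known before $Y_t$. Call a pair *near* if $u_a\le\Lambda$. Except with probability $ne^{-\Lambda}$, we have $Y_t=0$ in every round whose pair is not near. Those rounds then contribute at least $-2Rne^{-\Lambda}\ge-1$ to the second term.

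For a near pair, (6) and (7) give $2\ell_a\le\sum_{k\in I_a}G_k\le\Lambda+16$. Therefore
$$\Big|\Delta_a-\sum_{k\in I_a}g_k^+\Big|\le\alpha,\qquad\text{where }\alpha=2M_1+M_2+\Lambda+16 .$$
Separate the stretched links by setting
$$\bar g_k=g_k\mathbb 1\{g_k\ge2\alpha\},\qquad E_a=\sum_{k\in I_a}\bar g_k,\qquad\Delta'_a=\Delta_a-E_a.$$
Then $|\Delta_a'|\le\alpha(1+2\ell_a)\le\bar\alpha$, where $\bar\alpha=\alpha(\Lambda+17)$. By (EC.6), $\bar\alpha\le C\Lambda^2(1+(d+R)W)$.

If $E_a>0$, then $E_a\ge2\alpha$, and so $\Delta_a\ge E_a-\alpha\ge E_a/2\ge1$. Whether or not $E_a$ is zero, it follows that $|\Delta'_a|\le|\Delta_a|$ and $E_a\le2h(\Delta_a)$. In particular, $(\Delta'_a)^2\le\bar\alpha\,h(\Delta_a)$. Also $u_a\ge-16$, so $p_a\le C\sigma'(u_a)$. For every near pair, Lemma EC.1(1) now gives
$$\sigma'(u_a)(\Delta'_a)^2\le3\bar\alpha D_a,\qquad p_aE_a\le CD_a.\tag{EC.14}$$

By Lemma EC.2(2) over the net and the first bound in (EC.14),
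$$\sum_{t:\,a_t\text{ near}}(Y_t-p_{a_t})\Delta'_{a_t}\ge-3\gamma\sum_tD_{a_t}-\frac{2\bar\alpha d\Lambda}\gamma.\tag{EC.15}$$

The part involving $E_a$ needs no union bound over $\lambda$. Let $\chi_{t,k}=\mathbb 1\{a_t\text{ is near and }k\in I_{a_t}\}$, which does not depend on $\lambda$. By Lemma EC.2(1) with $y=\Lambda$, except with probability $Re^{-\Lambda}$, every link satisfies
$$\sum_t\chi_{t,k}(Y_t-p_{a_t})\ge-\gamma\sum_t\chi_{t,k}\,p_{a_t}-\frac\Lambda\gamma.$$
Multiply by $\bar g_k\ge0$ and sum over $k$. By (EC.6) and the second bound in (EC.14),
$$\sum_{t:\,a_t\text{ near}}(Y_t-p_{a_t})E_{a_t}\ge-C\gamma\sum_tD_{a_t}-\frac{(R+2M_2)\Lambda}\gamma.\tag{EC.16}$$

**Step 4: conclusion.** Combining (EC.12), (EC.13), (EC.15) and (EC.16) gives
$$\sum_tX_t(\lambda)\ge(1-C\gamma)\sum_t\sum_a\rho_{t,a}D_a-\frac{C\Lambda^3}\gamma(d+R)(1+dW),$$
where we choose $\gamma_0$ so that the factor $1-C\gamma$ is at least $1/2$. By (EC.11),
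$$\sum_tX_t(\lambda)\ge(1-C\gamma)\Gamma s'-\frac{C(d+R)\Lambda^3}{\gamma^2}+W\Big(\frac{\gamma s'}2-\frac{Cd(d+R)\Lambda^3}{\gamma^2}\Big).$$
Since $s'\ge n_0$, the last term is nonnegative when $C_*$ is large enough. This proves (EC.5). ∎

## EC.6. Proof of Theorem 3

Lemma 3 gives the $\delta$-PAC property. Put
$$Q=(d+R)\Big(\frac{\mathcal T^\star}{\varepsilon^2}+\frac d{\varepsilon^3}\Big),\qquad\Lambda_t=4\log(tKR),\qquad\Lambda_*=\log\frac{KR(1+\mathcal T^\star)}\varepsilon .$$

Fix $t\ge4$. At most $\log_2(2t)$ epochs meet the first $t$ rounds. Each has length at most $2t$, and their lengths sum to at most $4t$. Call such an epoch *long* if its length is at least $\sqrt t$. The other epochs form an initial segment of fewer than $2\sqrt t$ rounds.

Let $\mathcal E_t$ be the event that both of the following hold:

- the conclusion of Theorem 2 holds in every long epoch;
- the initial segment has log-likelihood ratio at least $-2d\Lambda_t-1$ against every alternative.

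Theorem 2, together with Lemma EC.2(3) over the net $\mathcal N_t$, gives $\mathbb P(\mathcal E_t^c)\le Ct^{-3/2}$, provided $c_0\le\gamma_0$. The event $\mathcal E_t$ does not depend on $\delta$.

In a long epoch,
$$\gamma\le\gamma_t:=c_0\varepsilon\big(\tfrac12\log_2t\big)^{-1/3}\le c_0\varepsilon.$$
The terms $C\gamma n$ in Theorem 2 therefore sum to at most $C_1\gamma_tt$, where $C_1$ does not depend on $c_0$. Fix $c_0=\min\{\gamma_0,1/(8C_1)\}$. In these epochs we then have $\Lambda\le C\Lambda_t$, $\gamma^{-2}\le C\Lambda_t/\varepsilon^2$, and $\gamma^{-3}\le C\Lambda_t/\varepsilon^3$.

We have $Z_{i^\star(\theta)}(t)\ge\inf_{\lambda\in\mathrm{Alt}(\theta)}\sum_{s\le t}X_s(\lambda)$. Summing Theorem 2 over the long epochs shows that, on $\mathcal E_t$,
$$\mathcal T^\star\big(Z_{i^\star(\theta)}(t)-\beta(\delta,t)\big)\ge t-\mathcal T^\star\log\frac1\delta-r(t),\qquad r(t)=2\sqrt t+C_1\gamma_tt+CQ\Lambda_t^6.\tag{EC.17}$$

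**Finite confidence.** We have $2\sqrt t\le\varepsilon t/8+8/\varepsilon$ and $C_1\gamma_tt\le\varepsilon t/8$. Let $t_1=C_2Q/\varepsilon$, where $C_2$ is a large universal constant. Since $d<K$, we have $\log(t_1KR)\le C\Lambda_*$. Using
$$\log(tKR)\le\log(t_1KR)+\log^+(t/t_1),\qquad(\log^+x)^6\le720x,$$
we see that the last term of $r(t)$ is at most $\varepsilon t/4+CQ\Lambda_*^6$. Hence $r(t)\le\varepsilon t/2+C_3Q\Lambda_*^6$ for a universal $C_3$.

Because $(1-\varepsilon/2)^{-1}\le1+\varepsilon$, the right side of (EC.17) is positive whenever
$$t>t_\delta:=(1+\varepsilon)\mathcal T^\star\log(1/\delta)+2C_3Q\Lambda_*^6 .$$
For such $t\ge4$, we have $\{\tau>t\}\subseteq\mathcal E_t^c$. Therefore $\mathbb E_\theta[\tau]\le t_\delta+5+C\sum_{t\ge4}t^{-3/2}$, which proves (11).

**Asymptotics.** Since $\gamma_t\to0$, we have $r(t)=o(t)$, and $r$ does not depend on $\delta$. Fix $\kappa>0$. For all small enough $\delta$, (EC.17) shows that
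$$\{\tau>t\}\subseteq\mathcal E_t^c\qquad\text{whenever }t\ge(1+\kappa)\mathcal T^\star\log(1/\delta).$$
Summing probabilities gives $\limsup_{\delta\to0}\mathbb E_\theta[\tau]/\log(1/\delta)\le(1+\kappa)\mathcal T^\star$. By the Borel–Cantelli lemma, almost surely $\mathcal E_t$ holds for all large $t$. This gives the same bound almost surely for $\tau/\log(1/\delta)$. Letting $\kappa\to0$ and using (4) proves (12). ∎

## EC.7. Proof of Proposition 1

Every alternative has $\lambda_1<0$ or $\lambda_2<0$. Put mass $1/2$ on each of the two pairs containing the best policy. Then $\Gamma\ge D(1,0)/2\ge\sigma'(1)/6$, so $\mathcal T^\star\le31$.

Only the two pairs containing the third policy have a nonzero second coordinate. Their logits have sizes $g$ and $g-1$, so $H(\omega)_{22}\le e^{1-g}$ for every $\omega$. By Cauchy–Schwarz, $\|e_2\|^2_{H(\omega)^{-1}}\ge1/H(\omega)_{22}\ge e^{g-1}$. The term of the third policy in the definition of $1/\mathcal U^\star$ is therefore at most $g^2e^{1-g}/2$. ∎
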